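# The Value of Multiple Splits: A Dimension-Free Gaussian Equivalence Theorem for Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Using multiple sample splits is meant to recover the power lost by training a model on one part of the data and testing it on another. I determine how much there is to recover when the null distribution is known and the alternatives are weak, meaning that their density ratios are uniformly close to one. The main tool is a new equivalence theorem. For testing, selection, and training a model for a held-out test, an i.i.d. sample can match a Gaussian experiment, up to small losses in sample size and success probability. No condition on dimension, smoothness or entropy is needed, although such conditions are needed for asymptotic equivalence in Le Cam's sense. Two consequences follow at every fixed level up to one half, for large samples and sufficiently weak alternatives. Any test based on $n$ observations is nearly matched, uniformly over the alternatives, by a single-split z-test based on about $2n$ observations, and the factor two cannot be improved. It is also nearly matched by a sequential split test with adaptive weights based on about $n$ observations, with a number of folds that does not depend on the problem. The training algorithms are tailored to the test being matched.

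## 1 Introduction

An analyst who wants to know whether an outcome is predictable can train a model on half of the sample and check its predictions on the other half. This is valid for any training algorithm, but each task uses only half of the data. Fava (2025) develops inference that averages over many splits, and reports large gains in power over sample-splitting, median aggregation and sequential aggregation.

Those comparisons leave a basic question open. The benchmark for "using all the data" is the best test of any kind, including tests that never train a model. How far is sample-splitting from that benchmark, and do multiple splits reach it?

Consider poverty prediction as a running example. Let $X$ be household covariates with a known distribution, and let $Y$ indicate poverty. The null is that $P(Y=1\mid X)$ equals a known rate $p$. The alternative is $P(Y=1\mid X)=p+\Delta(X)$, where $\Delta$ is small but otherwise arbitrary. It may be rough, or depend on interactions among millions of covariates. The usual way to compare procedures is to pass to a Gaussian limit experiment. That step requires $\Delta$ to be low-dimensional or smooth, which excludes many of the problems for which machine learning is used.

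I make three contributions. All concern a known null distribution, large samples, and alternatives whose density ratio lies within a small constant $\varepsilon$ of one.

First, I show that the passage to a Gaussian experiment needs no complexity restriction. It holds in both directions for decision problems in which each alternative has boundedly many good actions, such as testing. For training a model, whatever held-out power is attainable from Gaussian data is nearly attainable from i.i.d. data. The constant $\varepsilon$ depends neither on the sample size nor on the sample space.

Second, I show that one split costs exactly a doubling of the sample in the worst case, at every fixed level $\alpha\le 1/2$. Thus no valid procedure, including any form of repeated cross-fitting, is worth more than a doubling relative to the best single-split test.

Third, I show that multiple splits recover the whole loss. A bounded number of sequential folds, with weights chosen from earlier folds and the ordinary normal critical value, nearly matches any test.

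Section 2 gives the setup. Section 3 states the equivalence theorem, and Section 4 applies it to split-sample tests. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Work

Fava (2025, 2026) and Bayle et al. (2020) study the validity of cross-fitting for a given algorithm. I study attainable power when the algorithm may be chosen. The sequential tests below follow Luedtke and van der Laan (2016) and Wager (2025), with the adaptive weights of Fisher (1998). Their construction uses the conditional error function of Proschan and Hunsberger (1995).

The power of data splitting was first examined by Moran (1973) and Cox (1975), for particular normal-mean problems. Fithian, Sun and Taylor (2014) and Jacobovic (2022) prove inadmissibility results. Kim and Ramdas (2024) find a loss of $\sqrt2$ for quadratic statistics. Gerber, Han and Polyanskiy (2023) show that classifier-based tests are optimal or nearly optimal in rate for several specific classes. Chakraborty, Lee and Katsevich (2026) compare masking methods in a normal means problem. My comparison covers all tests and all weak alternatives at once, with the sharp constant.

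Asymptotic equivalence with Gaussian white noise is due to Brown and Low (1996) and Nussbaum (1996), under smoothness conditions. Carter (2002) treats multinomials with few cells. Brown and Zhang (1998) show that equivalence fails without enough smoothness. I restrict the decision problems and the size of the signal, and leave its complexity free.

The proof uses Lindeberg's replacement method, which Korada and Montanari (2011) and Deshpande, Abbe and Montanari (2017) apply to normalized mutual information. A direct application here would give an error of order $n\varepsilon^3$. I obtain order $\varepsilon$ by charging each replacement error to an information gain and averaging over the sample size. Montanari (2008) uses a similar averaging over side information. Two further borrowed tools are the isoperimetric approach to large deviations of Gaussian chaos (Ledoux, 1990) and localization to line segments (Payne and Weinberger, 1960; Lovász and Simonovits, 1993). Gopi, Lee and Liu (2022) use localization to compare power functions with Gaussian ones.

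## 2 Setup

Let $P_0$ be a known distribution on a measurable space $\mathcal W$. Let $\mathbb L$ be the space of mean-zero functions in $L^2(P_0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The weak alternatives are
$$P_h=(1+h)P_0,\qquad h\in\mathcal H_\varepsilon=\{h\in\mathbb L:\ |h|\le\varepsilon\}.$$
The data $W_1,W_2,\dots$ are i.i.d. from $P_h$. In the running example, $h=\Delta(X)(Y-p)/\{p(1-p)\}$, and the only requirement is $|\Delta|\le\varepsilon\min(p,1-p)$. This class is much larger than a local neighborhood, since $n\|h\|^2$ can be as large as $n\varepsilon^2$.

Fix $\alpha\in(0,1/2]$ and let $z=\Phi^{-1}(1-\alpha)$. A test $\varphi$ takes values in $[0,1]$, has power $E_h\varphi$, and has level $\alpha$ if $E_0\varphi\le\alpha$. All procedures may use a random seed. For convenience, each observation also carries an independent fair sign $e_i$, which scores may use.

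**Definition (split test).** Divide the sample into consecutive folds $s_1,\dots,s_K$. For $k\ge2$, train a score $f_k$ on folds $1,\dots,k-1$, subject to
$$P_0f_k=0,\qquad \sum_{k=2}^K|s_k|\,\|f_k\|^2=1.$$
The test rejects when
$$S=\sum_{k=2}^K\sum_{i\in s_k}f_k(W_i)>z.$$
It is *$\kappa$-regular* if $|f_k|\le\kappa$ always.

With $K=2$, this is sample-splitting followed by a one-sided z-test. A typical score in the running example is a prediction of $\Delta(X)$ times $Y-p$. With $K>2$, it is sequential aggregation in which the weight of a fold may depend on earlier folds. Regularity says that no single observation dominates $S$. Every $\kappa$-regular split test has size $\alpha+O(\kappa^{1/4})$, whatever the training algorithm (Lemma A.1).

## 3 Gaussian Equivalence for Training and Testing

In this section $\mathcal W$ is finite, of arbitrary cardinality. The Gaussian experiment with sample size $n$ observes
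$$X=\sqrt n\,h+\xi,$$
where $\xi$ is standard normal on $\mathbb L$. In either experiment, a *learner* maps the data to a model $g\in\mathbb L$ with $\|g\|\le1$. A z-test of $g$ on a fresh Gaussian sample of size $n$, padded with noise to have unit variance, has power $\Phi(\sqrt n\langle g,h\rangle-z)$.

**Theorem 3.1 (Dimension-free equivalence).** For every $\delta\in(0,1)$ and $B\ge1$ there are $\varepsilon>0$ and $n_0$, depending only on $(\alpha,\delta,B)$, such that the following hold for every finite $(\mathcal W,P_0)$ and $n\ge n_0$. Write $n^+=\lfloor(1+\delta)n\rfloor$.

*(i) Decisions.* Let $U(h,a)\in[0,1]$ be a payoff on any finite action set, with $\sum_aU(h,a)\le B$ for every $h$. For each procedure $\hat a$ with sample size $n$ in either experiment, there is a procedure $\hat a'$ with sample size $n^+$ in the other such that
$$E_hU(h,\hat a')\ge E_hU(h,\hat a)-\delta\quad\text{for all }h\in\mathcal H_\varepsilon.$$

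*(ii) Training.* For each Gaussian learner $g$ with sample size $n$, there is an i.i.d. learner $g'$ with sample size $n^+$ such that
$$E_h\Phi(\sqrt n\langle g',h\rangle-z)\ge E_h\Phi(\sqrt n\langle g,h\rangle-z)-\delta\quad\text{for all }h\in\mathcal H_\varepsilon.$$

Part (i) with $B=1$ covers tests between any two subsets of $\mathcal H_\varepsilon$. It also covers identifying the correct hypothesis among any number of disjoint ones. With larger $B$, it covers fixed-width confidence intervals for an arbitrary bounded real functional, with centers on a grid whose spacing is a fixed fraction of the width. Sharp sample-size constants for these problems therefore transfer between the two experiments.

Part (ii) does not follow from part (i), since many different models can be good for the same alternative.

The proof rests on three observations. One weak observation multiplies the posterior by a factor $1+O(\varepsilon)$, so third-order terms in a replacement argument are $\varepsilon$ times second-order terms. The second-order terms are controlled by the increments of a bounded measure of information, so their sum is bounded. Finally, the value of the best model is nearly a smooth function of the posterior, except where the signal is strong enough for a few more observations to reveal an excellent model.

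**Remark 3.1 (Some restriction on the decision problem is necessary).** Let $P_0$ be uniform on $q$ pairs of points. Let $h$ take opposite values $\pm\varepsilon$ on each pair, with independent fair signs. The task is to list $n$ points from distinct pairs on which $h$ averages at least $\varepsilon^2/2$. Let $q\to\infty$. By Chebyshev's inequality, listing an i.i.d. sample of size $n$ succeeds with probability at least $1-4/(n\varepsilon^2)-o(1)$. With Gaussian data of any fixed sample size, the posterior probabilities of the signs tend uniformly to $1/2$. Any list then succeeds with probability at most $4/(n\varepsilon^2)+o(1)$.

## 4 The Value of Multiple Splits

The sample space is now arbitrary.

**Theorem 4.1 (One split and multiple splits).** For every $\alpha\in(0,1/2]$ and $\delta\in(0,1)$ there are $\varepsilon>0$, $n_0$ and $K$, depending only on $(\alpha,\delta)$, with the following property. Let $(\mathcal W,P_0)$ be any probability space, and let $\varphi$ be any level-$\alpha$ test based on $n\ge n_0$ observations. Then there exist

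(i) a two-fold split test whose folds each have at most $(1+\delta)n$ observations, and

(ii) a split test with $K$ equal folds and at most $(1+\delta)n$ observations in total,

each of which is $\delta$-regular, has size at most $\alpha+\delta$, and has power at least $E_h\varphi-\delta$ at every $h\in\mathcal H_\varepsilon$.

One training algorithm works for all weak alternatives simultaneously. If $\varphi$ adapts to unknown sparsity or smoothness within $\mathcal H_\varepsilon$, the split tests inherit that adaptivity.

The next result shows that the constant in (i) is sharp, and that $K$ in (ii) must grow as $\delta\to0$.

**Theorem 4.2 (Sharpness).** There are finite spaces $(\mathcal W_n,P_{0,n})$, constants $\varepsilon_n\to0$, and level-$\alpha$ tests $\varphi_n$ based on $n$ observations with the following property. Consider $o(1)$-regular split tests with a fixed number $K$ of folds and total sample size $N=O(n)$. If their power is at least $E_h\varphi_n-o(1)$ uniformly over $\mathcal H_{\varepsilon_n}$, then
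$$N-|s_1|\ge(1-o(1))n\qquad\text{and}\qquad N-|s_K|\ge(1-o(1))n.$$
In particular, one split requires $N\ge(2-o(1))n$ at any split proportion, and $K$ equal folds require $N\ge(K/(K-1)-o(1))n$.

The two inequalities correspond to what Fava (2025) calls statistical power and modeling power. Matching every test requires $n$ observations for evaluation and $n$ for training. A single split must use different observations for the two tasks. Multiple splits can use almost all observations for both, and Theorem 4.1 shows that no further loss is necessary.

## 5 Conclusion

For a known null and weak alternatives, multiple splits are worth exactly a doubling of the sample in the worst case, and adaptively weighted sequential splits nearly attain the power of any test. The single-split result rests on a Gaussian equivalence that holds without complexity restrictions.

These are existence results. The algorithms depend on $\varphi$ and $P_0$, need not be computationally efficient, and come with no practical values for $\varepsilon$ or $K$. They do not bound the gain from multiple splits for a fixed algorithm. I have not proved the results for unknown null distributions or for strong signals.

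## References

Bayle, P., A. Bayle, L. Janson and L. Mackey (2020). Cross-validation confidence intervals for test error. *NeurIPS*.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*

Brown, L. and M. Low (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*

Brown, L. and C.-H. Zhang (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*

Carter, A. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*

Chakraborty, A., J. Lee and E. Katsevich (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika*.

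Deshpande, Y., E. Abbe and A. Montanari (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*.

Fava, B. (2025). Training and testing with multiple splits. arXiv:2511.04957.

Fava, B. (2026). Cross-fitting under nonregularity. arXiv:2610.02944.

Fisher, L. (1998). Self-designing clinical trials. *Stat. Med.*

Fithian, W., D. Sun and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.

Gerber, P., Y. Han and Y. Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Gopi, S., Y. T. Lee and D. Liu (2022). Private convex optimization via exponential mechanism. *COLT*.

Jacobovic, R. (2022). Simple sufficient condition for inadmissibility of Moran's single-split test. arXiv:2103.11205.

Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*.

Korada, S. and A. Montanari (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*.

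Ledoux, M. (1990). A note on large deviations for Wiener chaos. *Sém. Probab. XXIV*.

Lovász, L. and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*.

Luedtke, A. and M. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*

Moran, P. (1973). Dividing a sample into two parts: a statistical dilemma. *Sankhyā A*.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*

Payne, L. and H. Weinberger (1960). An optimal Poincaré inequality for convex domains. *Arch. Ration. Mech. Anal.*

Proschan, M. and S. Hunsberger (1995). Designed extension of studies based on conditional power. *Biometrics*.

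Saumard, A. and J. Wellner (2014). Log-concavity and strong log-concavity: a review. *Stat. Surv.*

Wager, S. (2025). A comment on "Fisher–Schultz Lecture: Generic machine learning inference on heterogeneous treatment effects in randomized experiments." *Econometrica*.

## Appendix: Proofs

Throughout, $\eta$ is a small constant chosen in terms of $(\alpha,\delta)$. In Sections A.1–A.4, $o(1)$ denotes a quantity that vanishes as $\varepsilon\to0$ and $n\to\infty$ with the other constants fixed, uniformly over sample spaces and priors.

### A.1 Preliminaries

**Reduction to finite spaces.** In Theorem 4.1, choose a finite partition of $\mathcal W$ such that $\varphi$ is within $\eta(1+\varepsilon)^{-n}$, in $L^1(P_0^n)$, of its conditional expectation given the cell labels. That conditional expectation has the same size, and its power differs by at most $\eta$. Under $P_h$, the labels again follow a weak alternative with the same $\varepsilon$. So I take $\mathcal W$ finite.

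**Reduction to priors.** Each existence claim asks for a procedure whose payoff is at least a target minus $\delta$ at every $h$. It suffices to achieve the target minus $\delta/2$ on average under each finitely supported prior. Indeed, procedures can be mixed through the seed. The separating hyperplane theorem then gives, for any finite set of alternatives, one procedure that is within $2\delta/3$ at all of them.

In Theorems 3.1(ii) and 4.1, payoffs are equicontinuous in $h$ for fixed $\mathcal W$ and $n$, so a fine net finishes the argument. In Theorem 3.1(i), procedures form a weak-* compact set on which each payoff is continuous, so the finite intersection property applies. All priors below have finite support.

**Lemma A.1.** For a $\kappa$-regular split test and $h\in\mathcal H_\varepsilon$, let $D_h=\sum_k|s_k|\langle f_k,h\rangle$. Under $P_h$, the Kolmogorov distance between $S-D_h$ and $N(0,1)$ is at most $C(\kappa+\varepsilon)^{1/4}$, with $C$ absolute.

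*Proof.* The summands $d_i=f_k(W_i)-\langle f_k,h\rangle$ are martingale differences bounded by $2\kappa$. Their conditional variances are $v_i(1+O(\varepsilon))$, where the $v_i=\|f_k\|^2$ are predictable and sum to one. For smooth $u$ and an independent standard normal $N$, consider
$$E\,u\Big(\sum_{j\le i}d_j+\Big(1-\sum_{j\le i}v_j\Big)^{1/2}N\Big).$$
By Taylor expansion, consecutive terms differ by at most $C(\varepsilon\|u''\|_\infty+\kappa\|u'''\|_\infty)Ev_i$. Sum over $i$, and let $u$ be a half-line indicator smoothed at scale $(\kappa+\varepsilon)^{1/4}$. ∎

**From models to scores.** Given $\|g\|\le1$ and $b$ evaluation observations, let $\tilde g$ be $g\,1\{|g|\le\sqrt{\varepsilon b}\}$ centered under $P_0$. Set
$$f^g=b^{-1/2}\big(\tilde g+(1-\|\tilde g\|^2)^{1/2}e\big).$$
Then $b\|f^g\|^2=1$, $|f^g|\le2\sqrt\varepsilon+b^{-1/2}$, and $|b\langle f^g,h\rangle-\sqrt b\langle g,h\rangle|\le\sqrt\varepsilon$. When $b\to\infty$, Lemma A.1 gives, uniformly in $x$,
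$$P_h\Big(\sum_{i\le b}f^g(W_i)>x\Big)=\Phi(\sqrt b\langle g,h\rangle-x)+o(1).\tag{1}$$

The next lemma says that a sample either reveals an excellent model or behaves like a sample from the null.

**Lemma A.2.** Fix a prior, a sample size $k$, and $\Lambda_1\ge1$. There are an event $\mathsf E$ and a model $g$, both determined by the sample, such that under the joint law of $h$ and the data:

(a) $P(\mathsf E,\ \sqrt k\langle g,h\rangle<\sqrt{\Lambda_1}/2)\le64/\Lambda_1$;

(b) $E[\psi\,1_{\mathsf E^c}]\le(e^{\Lambda_1}E_0\psi)^{1/2}$ for every test $\psi$.

*Proof.* Let $\bar h_t$ be the posterior mean before observation $t$. Let $\mathsf E=\{\sum_{t\le k}\|\bar h_t\|^2\ge\Lambda_1\}$. Let $\sigma$ be the first time the partial sum reaches $\Lambda_1$, or $k$ if it never does. Put
$$G=\sum_{t\le\sigma}\bar h_t,\qquad Q=\sum_{t\le\sigma}\|\bar h_t\|^2\le2\Lambda_1,\qquad V=\sum_{t\le\sigma}\bar h_t(W_t),$$
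and $g=G/\|G\|$, with $0/0=0$.

Conditionally on $h$, $V-\langle G,h\rangle$ is a stopped martingale. In the filtration of the data alone, so is $V-Q$. Each has variance at most $4\Lambda_1$, so $E(\langle G,h\rangle-Q)^2\le16\Lambda_1$. On $\mathsf E$ it follows that $\langle G,h\rangle\ge Q/2$, except with probability $64/\Lambda_1$. Since $\|G\|^2\le kQ$, (a) follows.

The likelihood ratio of the mixture is $L=\prod_t(1+\bar h_t(W_t))$, and $L^2/\prod_t(1+\|\bar h_t\|^2)$ has null mean one. Thus $E_0L^21_{\mathsf E^c}\le e^{\Lambda_1}$, and Cauchy–Schwarz gives (b). ∎

### A.2 Proof of Theorem 3.1

Let $(\Omega,\gamma)$ be a finite measure space. Let $F_h\ge0$ be functions on $\Omega$ with $\int F_h\,d\gamma\le B$. For a distribution $\rho$ of $h$, put $m_\rho=\int F_h\,\rho(dh)$.

Call $\Psi(\rho)=\Gamma(\omega(m_\rho))$ *admissible* if two conditions hold. The function $\omega:[0,\infty)\to\mathbb R$ is smooth and eventually constant. The functional $\Gamma$ is three times continuously differentiable on $L^\infty(\gamma)$, and at every point
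$$|\Gamma'(u)|\le C_\Gamma\|u\|_1,\quad|\Gamma''(u,u')|\le C_\Gamma\|u\|_2\|u'\|_2,\quad|\Gamma'''(u,u,u)|\le C_\Gamma\|u\|_\infty\|u\|_2^2.\tag{2}$$

Fix a prior. Let $\Psi^{\rm iid}(t)$ be the expected value of $\Psi$ at the posterior after a Poisson$(t)$ number of i.i.d. observations. Let $\Psi^{\rm G}(t)$ be the same for the Gaussian experiment with sample size $t$.

**Lemma A.3.** Let $\Psi$ be admissible, $\varepsilon\le1/8$, and $0<t_1<t_2$. Then for some $t\in[t_1,t_2]$,
$$|\Psi^{\rm iid}(t)-\Psi^{\rm G}(t)|\le C\varepsilon\,\frac{t_2}{t_2-t_1},$$
where $C$ depends only on $(B,\omega,C_\Gamma)$.

*Proof.* **Step one: one observation.** For $\lambda\in(0,1]$, let $\mathsf T_\lambda\Psi(\rho)$ be the expected value of $\Psi$ after updating $\rho$ with one draw from $P_{\lambda h}$. Write $\bar h=\int h\,d\rho$ and $m=m_\rho$. The draw $w$ has density $1+\lambda\bar h(w)$ relative to $P_0$. It changes $m$ to $m+s_wc_w$, where
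$$s_w=\frac{\lambda}{1+\lambda\bar h(w)},\qquad c_w=\int F_h\,\{h(w)-\bar h(w)\}\,\rho(dh).$$
Here $\int c_w\,dP_0(w)=0$ and $|c_w|\le2\varepsilon m$. Define
$$q_w=\int\frac{c_w^2}{(1+m)^3}\,d\gamma,\qquad q=\int q_w\,dP_0(w).$$

For $0\le s\le2$ we have $m+sc_w\in[m/2,3m/2]$. Hence $v(s)=\omega(m+sc_w)$ satisfies $|v^{(j)}|\le C|c_w|^j1\{m\le C\}$ for $j=1,2,3$. This gives
$$\|v'\|_2^2+\|v''\|_1\le Cq_w,\quad\|v'\|_\infty\le C\varepsilon,\quad\|v''\|_2\le C\varepsilon\sqrt{q_w},\quad\|v'''\|_1\le C\varepsilon q_w.$$
By (2) and the chain rule, $u_w(s)=\Gamma(v(s))$ has $|u_w''|\le Cq_w$ and $|u_w'''|\le C\varepsilon q_w$.

Expand $u_w(s_w)$ at zero and average over $w$. The linear term vanishes, because $(1+\lambda\bar h(w))s_w=\lambda$ and $u_w'(0)$ is linear in $c_w$. With $\mathsf A_\lambda=\lambda^{-2}(\mathsf T_\lambda-I)$, we obtain
$$\mathsf A_\lambda\Psi=\tfrac12\int u_w''(0)\,dP_0(w)+O(\varepsilon q),$$
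and the leading term does not depend on $\lambda$.

Now let $\Xi(\rho)=\int m^2/(1+m)\,d\gamma\in[0,B]$. The integrand has second derivative $2/(1+m)^3$, so the same expansion gives $\mathsf A_1\Xi\ge q/C$. Therefore, at every $\rho$,
$$|\mathsf A_1\Psi-\mathsf A_\lambda\Psi|\le C\varepsilon\,\mathsf A_1\Xi.\tag{3}$$

**Step two: interpolation.** The operators $\mathsf T_1$ and $\mathsf T_\lambda$ preserve positivity. They commute, since the order of the observations does not affect the posterior. Let $y(a,b)$ and $x(a,b)$ be $e^{a\mathsf A_1+b\mathsf A_\lambda}$ applied to $\Psi$ and $\Xi$, respectively, and evaluated at the prior. By (3), $|\partial_ay-\partial_by|\le C\varepsilon\,\partial_ax$. Since $\partial_ax\ge0$ and $0\le x\le B$,
$$\int_{t_1}^{t_2}|y(t,0)-y(0,t)|\,dt\le C\varepsilon\int_{t_1}^{t_2}\!\int_0^t\partial_ax(t-b,b)\,db\,dt\le C\varepsilon Bt_2.$$

We have $y(t,0)=\Psi^{\rm iid}(t)$. The term $y(0,t)$ corresponds to Poisson$(t/\lambda^2)$ draws from $P_{\lambda h}$. Let $\lambda\to0$. By the central limit theorem, the log-likelihoods $\sum_i\log(1+\lambda h'(W_i))$ converge in law, jointly over the finitely many $h'$, to $\langle h',th+\sqrt t\,\xi\rangle-t\|h'\|^2/2$. Since $\Psi$ is continuous on the simplex of posteriors, $y(0,t)\to\Psi^{\rm G}(t)$. Fatou's lemma finishes the proof. ∎

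**Proof of part (i).** Let $\gamma$ be counting measure on the actions, $F_h(a)=U(h,a)$, and $\omega(m)=m$ on $[0,1]$. The Bayes payoff at posterior $\rho$ is $\max_am_\rho(a)$. For even $p\ge4$, set
$$\Gamma(v)=\Big(\eta^p+\sum_av_a^p\Big)^{1/p}.$$
By Hölder's inequality, its first three derivatives are bounded by $C(p,\eta)$ times products of $\ell^p$ norms. This implies (2). Since $\sum_am_\rho(a)\le B$, a large $p=p(\eta,B)$ puts $\Psi$ within $2\eta$ of the Bayes payoff.

Apply Lemma A.3 on $[(1+\delta/3)n,(1+2\delta/3)n]$. At some $t$ in this interval, the Poissonized and Gaussian Bayes values differ by at most $4\eta+o(1)$. Bayes values increase with the sample size, and a Poisson$(t)$ variable lies in $[n,n^+]$ with probability $1-o(1)$. Both directions follow. ∎

For part (ii), write $\mu=\sqrt n\,h$ and $\ell(a)=\Phi(z-a)$, so that the loss of a model is $\ell(\langle g,\mu\rangle)$. Let $\gamma$ be standard Gaussian measure on $\mathbb L$. For $\tau>0$, introduce an auxiliary observation $Y=\sqrt\tau\mu+\xi$, and let $F_h$ be its density relative to $\gamma$.

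Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,e^\Lambda]$, equal to zero on $[e^{2\Lambda},\infty)$, and $(2/\Lambda)$-Lipschitz in the logarithm of its argument. With $h\sim\rho$, define the truncated risk
$$R_\rho(g)=E\big[\ell(\langle g,\mu\rangle)\,\chi(m_\rho(Y))\big].$$

**Lemma A.4.** For $\Lambda\ge\Lambda_0(\alpha,\eta,\tau)$, there is an admissible $\Psi$, with constants depending only on $(\alpha,\eta,\tau,\Lambda)$, such that
$$\Big|\Psi(\rho)-\min_{\|g\|\le1}R_\rho(g)\Big|\le5\eta\quad\text{for all }\rho.$$

*Proof.* Take $\omega(m)=m\chi(m)$ and $v=\omega(m_\rho)$, so that $0\le v\le e^{2\Lambda}$.

**Step one: the risk is nearly linear in $v$.** Gaussian convolution has dense range in $C_0(\mathbb R)$. Hence there is a bounded continuous $\tilde\ell$, with the same limits at $\pm\infty$ as $\ell$, such that $\ell^*(a)=E\tilde\ell(\sqrt\tau a+N)$ is uniformly within $\eta$ of $\ell$.

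By adding one pure-noise coordinate, on which $v$ does not depend, we may assume in this step that $\|g\|=1$. Put $a=\langle g,\mu\rangle$ and $Z=\langle g,Y\rangle$. Obtain $Y'$ from $Y$ by redrawing the noise along $g$, and put $Z'=\langle g,Y'\rangle$. Given $\mu$, $Z$ is independent of $Y'$. Therefore
$$E\big[(\tilde\ell(Z)-\ell^*(a))\chi(m_\rho(Y))\big]=E\big[(\tilde\ell(Z)-\ell^*(a))\{\chi(m_\rho(Y))-\chi(m_\rho(Y'))\}\big].\tag{4}$$

For large $a_0$, the event $|a|>a_0$ contributes at most $\eta/2$, because $\tilde\ell$ has limits. Let $p(\cdot)$ be the conditional density of $Z$ given the component of $Y$ orthogonal to $g$. It is a mixture of unit-variance normal densities, so $p\le1$. Moreover,
$$\log m_\rho(Y)-\log m_\rho(Y')=\log p(Z)-\log p(Z')+(Z^2-Z'^2)/2.$$
We have $P(|Z|\le b,\ p(Z)\le e^{-x})\le2be^{-x}$, and likewise for $Z'$. On $|a|\le a_0$, the displayed difference is thus bounded in probability, uniformly in $\rho$, $g$ and the dimension. For large $\Lambda$, (4) is at most $\eta$ in absolute value. So $R_\rho(g)$ is within $2\eta$ of $\int\tilde\ell(\langle g,y\rangle)v(y)\,d\gamma(y)$.

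Exponentials span a dense subspace of $L^1(N(0,1))$. Choose a finite sum $\sum_l\beta_le^{r_ls-r_l^2/2}$ within $\eta e^{-2\Lambda}$ of $\tilde\ell(s)$ in that space. Then, for all $\|g\|\le1$,
$$|R_\rho(g)-p_v(g)|\le3\eta,\qquad p_v(g)=\sum_l\beta_l\,Ev(\xi+r_lg).\tag{5}$$

**Step two: the minimum is nearly a quantile.** Let $\mathsf U_\varrho v(y)=Ev(\varrho y+\sqrt{1-\varrho^2}\,\xi)$. For large $R$, set $V_v=\sum_l\beta_l\mathsf U_{r_l/R}v$. I claim that
$$\Big\|\sup_{\|g\|\le1}|V_v(\cdot+Rg)-p_v(g)|\Big\|_{L^2(\gamma)}\le C/R,\tag{6}$$
with $C$ independent of $\rho$ and the dimension.

Expand $v=\sum_k\langle T_k,H_k\rangle/k!$ in Hermite tensors, with symmetric coefficients satisfying $\|T_k\|\le\sqrt{k!}\,\|v\|_2$. For $\varrho=r/R$,
$$\mathsf U_\varrho v(y+Rg)=\sum_{i,j\ge0}\frac{r^i\varrho^j}{i!\,j!}\langle T_{i+j},\,g^{\otimes i}\otimes H_j(y)\rangle.$$
The terms with $j=0$ sum to $Ev(\xi+rg)$. In each other term, the supremum over $g$ of the inner product is at most the Hilbert–Schmidt norm of $T_{i+j}$ contracted with $H_j(y)$. That norm has root mean square $\sqrt{j!}\,\|T_{i+j}\|$. Since $\binom{i+j}{j}\le2^{i+j}$, these terms contribute at most
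$$\|v\|_2\sum_{j\ge1}(\sqrt2|\varrho|)^j\sum_{i\ge0}\frac{(\sqrt2|r|)^i}{\sqrt{i!}}=O(1/R).$$
This proves (6).

Fix $R$ so large that the set $A$ on which the supremum in (6) is at most $\eta$ has $\gamma(A)\ge\Phi(1)$. By Gaussian isoperimetry (Borell, 1975), the $R$-neighborhood of such a set has measure at least $\Phi(1+R)$. By the Neyman–Pearson lemma, $\gamma(A+Rg)\ge\Phi(1-R)$ whenever $\|g\|\le1$. With $p_*=\min_{\|g\|\le1}p_v(g)$, these facts give
$$\gamma(V_v<p_*-\eta)\le\Phi(-1-R),\qquad\gamma(V_v\le p_*+\eta)\ge\Phi(1-R).\tag{7}$$

**Step three: smoothing the quantile.** Take smooth functions $u_1,u_2$ with values in $[0,1]$. Let $u_1$ equal one on $(-\infty,0]$ and zero on $[\eta,\infty)$. Let $u_2$ equal one below $\Phi(-1-R)$ and zero above $\Phi(1-R)$. Define
$$\Gamma(v)=\int_0^1u_2\Big(\int u_1(V_v-s)\,d\gamma\Big)\,ds.$$
By (7), the outer integrand is one for $s<p_*-2\eta$ and zero for $s\ge p_*+\eta$. Together with (5), this gives the bound $5\eta$. The linear map $v\mapsto V_v$ has norm at most $\sum_l|\beta_l|$ on every $L^p(\gamma)$, so the chain rule gives (2). ∎

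**Proof of part (ii).** Choose constants in the following order:

- $\Lambda_1$ with $64/\Lambda_1+\ell(\sqrt{\Lambda_1}/2)\le\eta$, and $\eta_1=\eta^2e^{-\Lambda_1}/2$;
- $J$ with $(1-\eta)^J\le\eta_1$, and $\tau=\delta/(10J)$;
- $\Lambda\ge\Lambda_0(\alpha,\eta,\tau)$ with $Je^{-\Lambda}\le\eta_1$.

I first show that, starting from any $\rho$, a learner with $k=\lfloor\delta n/4\rfloor$ i.i.d. observations attains risk at most $\Psi(\rho)+9\eta$.

Let $\mathcal B=\{h:P_h(m_\rho(Y)>e^\Lambda)\ge\eta\}$. Consider the Gaussian test that rejects if $m_\rho>e^\Lambda$ at any of $J$ independent copies of $Y$. It uses sample size $\delta n/10$. Its size, and its type II error on $\mathcal B$, are at most $\eta_1$. By part (i), some test $\psi$ based on $k$ i.i.d. observations has both errors at most $2\eta_1$. With $\mathsf E$ from Lemma A.2,
$$P(\mathsf E^c,\ h\in\mathcal B)\le2\eta_1+E[\psi1_{\mathsf E^c}]\le2\eta.$$
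Hence $P(\mathsf E^c,\ m_\rho(Y)>e^\Lambda)\le3\eta$.

On $\mathsf E$, output the model of Lemma A.2. This contributes at most $\eta$ to the risk. On $\mathsf E^c$, output a minimizer of $R_\rho$. Since $1\le\chi(m)+1\{m>e^\Lambda\}$, this contributes at most $\min R_\rho+3\eta$. Lemma A.4 gives the claimed bound.

Now fix a prior, and let $r^{\rm G}$ be its Gaussian Bayes risk at sample size $n$. Since $\chi\le1$ and Bayes risk decreases with the sample size, $\Psi^{\rm G}(t)\le r^{\rm G}+5\eta$ for all $t\ge n$. By Lemma A.3, $\Psi^{\rm iid}(t)\le r^{\rm G}+5\eta+o(1)$ for some $t\in[n,(1+\delta/2)n]$.

Form the posterior from Poisson$(t)$ observations, and apply the learner above with $k$ more. This uses at most $n^+$ observations with probability $1-o(1)$. Otherwise output zero. The risk is at most $r^{\rm G}+14\eta+o(1)$. ∎

### A.3 One Split in the Gaussian Experiment

This section supplies the Gaussian inequality that Theorem 3.1 transfers to i.i.d. data.

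Call a density *$\lambda$-strongly log-concave* if it equals $e^{-\lambda\|x\|^2/2}$ times a log-concave function. Marginals keep this property, as do nondegenerate weak limits on the line (see Saumard and Wellner, 2014). A real variable $T$ with such a density is an increasing $\lambda^{-1/2}$-Lipschitz function of a standard normal $N$ (Caffarelli, 2000).

Let $P_\theta$ be the law of $T$ tilted by $e^{\theta t}$, and let $x(\theta,c)=\Phi^{-1}(P_\theta(T\le c))$. Wherever $x$ is finite,
$$\partial_cx\ge\sqrt\lambda,\qquad\partial_\theta x\ge-1/\sqrt\lambda.\tag{8}$$
The first bound is the Lipschitz property. For the second, $N/\sqrt\lambda-T$ is nondecreasing in $N$, so $\operatorname{Cov}(T,1\{T>c\})\le\Phi'(x)/\sqrt\lambda$.

**Lemma A.5.** Let $X\sim N(\mu,I_d)$, and let $\mathcal C$ be closed and convex with $P_0(X\notin\mathcal C)=\alpha\le1/2$. There is a unit vector $g(X)$ such that
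$$E_\mu\Phi(\langle g(X),\mu\rangle-z)\ge P_\mu(X\notin\mathcal C)\quad\text{for all }\mu.$$

*Proof.* **Step one: localization.** Work under $\mu=0$. If $d\ge2$, build nested partitions $\mathcal G_j$ into convex cells, each with conditional rejection probability $\alpha$. Cut each cell by a hyperplane through its barycenter, with unit normal $u_j$ in the span of the top two eigenvectors of its covariance. The integral of $1_{\mathcal C^c}-\alpha$ over one side is continuous and odd in $u_j$. So $u_j$ can be chosen to make it zero.

The barycenters $\bar X_j=E[X\mid\mathcal G_j]$ form an $L^2$-bounded martingale, and
$$E|\langle u_j,X-\bar X_j\rangle|=E|\langle u_j,\bar X_{j+1}-\bar X_j\rangle|\to0.$$
Fourth moments are bounded, so $\langle u_j,X-\bar X_j\rangle\to0$ in $L^2$. The second eigenvalue of the conditional covariance therefore tends to zero.

By martingale convergence, the law of $X$ given the limiting $\sigma$-field lies on a line and has rejection probability $\alpha$. It is thus nondegenerate, and it is 1-strongly log-concave along the line. If $d=1$, this holds without conditioning.

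The line meets $\mathcal C$ in an interval. If the left rejection tail has mass $\alpha_1$, cut the line at its $\alpha_1/\alpha$ quantile. Each piece of positive mass is strongly log-concave and has a one-sided rejection region of conditional mass $\alpha$. Orient the direction $u$ of each piece so that rejection means $T=\langle u,X\rangle>c$. Under $\mu$, the conditional law of $T$ is tilted by $\theta=\langle u,\mu\rangle$.

**Step two: one dimension.** On each piece, output $u$ if $T>t_0$ and $-u$ otherwise. With $Z\sim N(\theta,1)$ independent of $T$, it suffices to choose $t_0$ so that
$$\Delta(\theta)=P_\theta(T>t_0,Z>z)+P_\theta(T\le t_0,Z<-z)-P_\theta(T>c)\ge0$$
for all $\theta$. We have $\Delta(0)=0$ and
$$\Delta'(0)=\Phi'(z)\{1-2P_0(T\le t_0)\}-\operatorname{Cov}_0(T,1\{T>c\}).$$
The covariance lies in $(0,\Phi'(z)]$. Choose $t_0$, possibly $-\infty$, with $\Delta'(0)=0$. Then $P_0(T\le t_0)<1/2$, so $t_0<c$.

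By sufficiency, $\Delta(\theta)=E_\theta k(T+Z)$ for a function $k$ that does not depend on $\theta$. Given $T+Z=\sigma$, the law of $T$ is the $\sigma$-tilt of a 2-strongly log-concave law. Since $z\ge0$, there are two cases.

If $\sigma\le t_0+z$, then
$$k(\sigma)=P(\sigma+z<T\le t_0\mid\sigma)-P(T>c\mid\sigma).$$
The ratio of the two probabilities is nonincreasing in $\sigma$, and it is zero at $\sigma=t_0+z$.

If $\sigma>t_0+z$, then
$$k(\sigma)=P(t_0<T<\sigma-z\mid\sigma)-P(T>c\mid\sigma).$$
This has the sign of $x(\sigma,\sigma-z)+x(\sigma,c)$, where $x$ refers to the conditional law restricted to $T>t_0$. By (8), this sum is nondecreasing, since its derivative is at least $\sqrt2-2/\sqrt2=0$.

So $k\le0$ on an interval and $k\ge0$ outside it. Also $E_0k=E_0[\sigma k]=0$. If the interval is unbounded or degenerate, these identities force $k=0$ almost surely. Otherwise, subtract from $e^{\theta\sigma}$ its affine interpolant at the two endpoints. By convexity the difference has the same signs as $k$, so $E_0[e^{\theta\sigma}k]\ge0$. Hence $\Delta(\theta)\ge0$. ∎

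### A.4 Proof of Theorem 4.1

All scores constructed below are $o(1)$-regular, so Lemma A.1 gives the size bounds.

**Proof of part (i).** Fix a prior, which by continuity we may take not to charge zero. Let $n'=\lfloor(1+\eta)n\rfloor$. Apply Theorem 3.1(i), with payoff one for a correct decision. This gives a Gaussian test with sample size $n'$, size at most $\alpha+\eta$, and power at least $E_h\varphi-\eta$ for $h\ne0$. Multiplying it by $\alpha/(\alpha+\eta)$ restores level $\alpha$ and costs at most $\eta/\alpha$ in power.

The Neyman–Pearson test against the prior does at least as well on average. Its likelihood ratio is convex, analytic and nonconstant. Its acceptance region is therefore convex, with null probability exactly $1-\alpha$. Lemma A.5 gives a Gaussian learner that matches it.

Theorem 3.1(ii) converts that learner into an i.i.d. learner $g$ using at most $(1+\eta)n'$ observations, at a cost of $\eta$. Evaluate $f^g$ on $n'$ fresh observations and use (1). The total loss is at most $2\eta+\eta/\alpha+o(1)$. ∎

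**Proof of part (ii).** Fix a prior. Use $K$ folds of size $b=\lfloor(1+\delta)n/K\rfloor$. Let the first phase consist of $K_1=\lceil(1+\delta/2)n/b\rceil$ folds, with $N_1=K_1b$ observations. For large $K$ and $n$, the remaining folds contain $b'\ge\delta n/4$ observations.

Put $\iota=\eta\alpha$ and $z_\iota=\Phi^{-1}(1-\iota/2)$. Choose $\Lambda_1\ge64/\eta$ so that
$$\Phi\Big(\sqrt{\delta\Lambda_1/32}-2(z_\iota+1)\Big)\ge1-\eta,\tag{9}$$
and put $\eta_1=\eta^2e^{-\Lambda_1}$. These constants do not depend on $K$.

**Step one: a smooth test.** Let $L$ be the mixture likelihood ratio of $n$ observations. Let $\varphi_1$ rise linearly from zero to one as $\log L$ goes from $c$ to $c+\eta$, with $c$ chosen to give size $\alpha$. Then
$$E_0[(\varphi-\varphi_1)L]\le E_0[(\varphi-\varphi_1)(L-e^c)]\le\eta.$$
Average $\varphi_1$ over all $n$-subsets of the first $N_1$ observations to get $\psi_0$. Set $\psi=(1-\eta)\psi_0+\eta\alpha$.

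The test $\psi$ has size $\alpha$, takes values in $[\iota,1-\iota]$, and loses at most $2\eta$ of the average power of $\varphi$. Changing one observation changes $\log L$ by at most $3\varepsilon$, and so changes $\psi$ by at most $3\varepsilon/\eta$.

**Step two: linearization within folds.** Under the null, let $M_t=E_0[\psi\mid W_1,\dots,W_t]$ and write $M_{t+1}-M_t=G_t(W_{t+1})$. By symmetry, $G_t$ is an $\mathbb L$-valued martingale.

Averaging over subsets multiplies the variance of the order-$j$ Hoeffding component by $\binom nj/\binom{N_1}j\le(n/N_1)^j$. Therefore
$$E_0\|G_{N_1-1}\|^2\le N_1^{-1}\max_jj(n/N_1)^j\le\frac1{N_1-n}\le\frac2{\delta n}.$$
For $k\ge2$, freeze $G$ at the start of fold $k$. That is, let $\bar G_k=G_{(k-1)b}$ and $Z_k=\sum_{i\in s_k}\bar G_k(W_i)$. The increments of $E_0\|G_t\|^2$ telescope across folds. Hence the martingale $M_{kb}-\alpha-\sum_{j=2}^kZ_j$ has second moment at most $2b/(\delta n)\le4/(\delta K)$.

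By Doob's inequality there is $B_1$, independent of $K$, such that $\max_kb\|\bar G_k\|^2\le B_1/K$ outside an event of null probability $\eta_1/2$. Replace $\bar G_k$ by zero whenever it violates this bound.

**Step three: tracking the test.** Let $S_k$ be the running statistic, $r_k$ its unspent variance, and $Q_k=(S_k-z)/\sqrt{r_k}$. Start from $r_1=1$ and $Q_1=-z$. Use the score
$$f_k=\sqrt{r_{k-1}}\;\bar G_k/\Phi'(Q_{k-1}).$$
With $x_k=Z_k/\Phi'(Q_{k-1})$ and $w_k=\sqrt b\,\|\bar G_k\|/\Phi'(Q_{k-1})$, this gives
$$r_k=r_{k-1}(1-w_k^2),\qquad Q_k=\frac{Q_{k-1}+x_k}{\sqrt{1-w_k^2}}.$$
Call $|x_k|>1$ a *jump*. After a jump, or once $|Q_k|>z_\iota$, use zero scores for the rest of the first phase. Then $w_k\le C/\sqrt K$ and $|f_k|\le C\varepsilon$, where $C$ does not depend on $K$.

Until tracking stops, Taylor expansion gives
$$\Phi(Q_k)-\Phi(Q_{k-1})=Z_k+\tfrac12Q_{k-1}\Phi'(Q_{k-1})(w_k^2-x_k^2)+O(|x_k|^3+w_k^3).$$
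Under the null, $x_k$ has conditional mean zero, variance $w_k^2$, and fourth moment at most $C(w_k^4+\varepsilon^2w_k^2)$. The middle term is a martingale difference. So the largest accumulated error has expectation $O(K^{-1/2}+\varepsilon)$, and a jump has probability $O(K^{-1}+\varepsilon^2)$.

Combine this with step two and Doob's inequality. For large $K$ and small $\varepsilon$, outside an event $\mathsf F$ of null probability at most $\eta_1$, there is no jump and $|\Phi(Q_k)-M_{kb}|\le\iota/2$ at every tracked fold. Since $M_t\in[\iota,1-\iota]$, tracking then never stops. The final value $Q$ satisfies $\Phi(Q)\ge\psi-\eta$ on $\mathsf F^c$.

**Step four: the last folds.** Spend the remaining variance $r$ on the score $\sqrt r\,f^g$ over the last $b'$ observations. By (1), the conditional rejection probability is
$$\Phi(Q+\sqrt{b'}\langle g,h\rangle)+o(1).$$
Apply Lemma A.2 to the first $N_1$ observations, and choose $g$ as follows.

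*A jump occurred at fold $k$.* Take $g=\operatorname{sign}(x_k)\bar G_k/\|\bar G_k\|$. The fourth-moment bound also holds under $P_h$ after centering. So, with probability at least $1-\eta$, every $x_j$ is within $1/2$ of its conditional mean. In that case $w_k\sqrt b\langle g,h\rangle\ge|x_k|/2$, while $Q\ge-2(z_\iota+1)|x_k|$. For large $K$, the rejection probability is at least $1-\eta-o(1)$.

*There was no jump, and $\mathsf E$ occurred.* Take the model of Lemma A.2. Here $Q\ge-2(z_\iota+1)$ and $b'/N_1\ge\delta/8$. By Lemma A.2(a) and (9), the rejection probability is at least $1-\eta-o(1)$, outside an event of probability $\eta$.

*Otherwise.* Take $g=0$. By Lemma A.2(b), $P(\mathsf F\cap\mathsf E^c)\le\eta$. Outside that event, the rejection probability is at least $\psi-\eta-o(1)$.

The average power is therefore at least that of $\psi$ minus $4\eta+o(1)$. It is thus at least that of $\varphi$ minus $6\eta+o(1)$. ∎

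### A.5 Proof of Theorem 4.2

Let $P_{0,n}$ be uniform on $\{-1,1\}^{n+1}$, with coordinates $w_0,\dots,w_n$. Put
$$t_n=\sqrt{2\log n}+(\log n)^{1/4},\qquad\mu_n=t_n+(\log n)^{1/4},\qquad\varepsilon_n=\mu_n/\sqrt n.$$
Consider the alternatives $h_0=w_0/\sqrt n$ and $h_j=\mu_nw_j/\sqrt n$ for $1\le j\le n$.

Let $\varphi_n$ reject if $\max_{j\ge1}n^{-1/2}\sum_iW_{ij}>t_n$. By Hoeffding's inequality, this event has null probability $o(1)$. Let $\varphi_n$ also reject if the one-sided test on coordinate zero rejects at the remaining level. Its power tends to $\Phi(1-z)$ at $h_0$, and to one uniformly over $h_1,\dots,h_n$.

For any split test, set $F=\sum_k|s_k|f_k$, so that $D_h=\langle F,h\rangle$. By Cauchy–Schwarz, $\|F\|^2\le N-|s_1|$. By Lemma A.1, the power at $h_0$ is at most
$$\Phi\Big(\sqrt{(N-|s_1|)/n}-z\Big)+o(1).$$
This proves the first inequality.

For the second, suppose that $m=N-|s_K|\le(1-c)n$ along a subsequence, for some $c>0$. The list $\mathcal J=\{j\ge1:D_{h_j}>1/\mu_n\}$ depends only on the first $m$ observations and the seed. By Bessel's inequality, it has $O(\mu_n^4)$ elements.

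Under $P_{h_j}$, the log-likelihood ratio of those $m$ observations has mean at most $(1-c+o(1))\log n$ and variance $O(\log n)$. Hence
$$\frac1n\sum_{j=1}^nP_{h_j}(j\in\mathcal J)\le o(1)+n^{1-c/2}\,\frac{E_0|\mathcal J|}{n}\to0.$$
When $j\notin\mathcal J$, rejection requires $S-D_{h_j}>z-1/\mu_n$. By Lemma A.1, the average power over $h_1,\dots,h_n$ is at most $\alpha+o(1)$. The power of $\varphi_n$ tends to one there, which is a contradiction. ∎
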